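# Worst-Case Efficiency at Termination of the Multiplicative Algorithm for Optimal Allocation in Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative algorithm for $D$-optimal allocation is often stopped once no weight changes by as much as a tolerance $\zeta$. We determine what this rule guarantees when the algorithm starts from equal weights. For linear regression with $p\ge3$ parameters, $k\ge12p$ design points and $\zeta\le k^{-2}$, the worst-case loss of log-efficiency at termination is, up to absolute constants,
$$\min\left\{\frac{\log(k/p)}{\log(1/\zeta)},\ \frac{p\log^2(k/p)}{\log^2(1/\zeta)}\right\}.$$
Hence the rule gives a guarantee free of condition numbers, but no bound by a power of $\zeta$ holds uniformly, even for problems of one fixed size. The order is the same if one monitors the gain in the log-determinant or its Aitken extrapolation. With $\log k$ in place of $\log(k/p)$, and $k\ge6$ in place of $k\ge12p$, the result also holds for information matrices of arbitrary rank and for the EM algorithm for mixture proportions.

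## 1. Introduction

When a regression experiment is planned, the best division of the observations among the experimental conditions usually has to be found by iteration. The experimenter then uses the iterate at which the computation was stopped. The quality of that iterate depends on the stopping rule as well as on the algorithm.

Take the linear model
$$Y=x^T\beta+\text{error},\qquad \beta\in\mathbb R^p,$$
with available design points $x_1,\dots,x_k$. If a proportion $w_l$ of the observations is taken at $x_l$, the information matrix is proportional to $\sum_l w_lx_lx_l^T$. A $D$-optimal allocation maximizes its determinant.

The multiplicative algorithm for this problem goes back to Titterington (1976) and Silvey, Titterington and Torsney (1978). Dette, Pepelyshev and Zhigljavsky (2008) improved its updating rule, and Yu (2010a, 2010b) studied monotonicity and local rates. Gao, Chan, Ng and Lu (2014) showed that the gain at each step controls the squared length of the step. They deduced convergence, and their algorithm stops when the largest change of a weight falls below $\zeta$. Global error bounds of order $1/h$ after $h$ steps were obtained by Cohen, Cousins, Lee and Yang (2019), Zhao (2022) and Chu and Li (2026). Li, Yu, Jiang, Gao and Han (2026) showed that this order is attained by the duality gap of the averaged iterates.

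These results bound the error in terms of the number of steps, or of constants that depend on the problem. They do not say what a short step implies. In the literature on the EM algorithm, it has long been recognized that a small change indicates lack of progress and need not indicate convergence (Lindstrom and Bates, 1988). Böhning, Dietz, Schaub, Schlattmann and Lindsay (1994) proposed Aitken extrapolation as a remedy. We know of no published upper or lower bound on the worst-case error of the multiplicative algorithm under these rules.

Here we give upper and lower bounds that agree in their dependence on all three of $p$, $k$ and $\zeta$. The lower bound is a construction in which the algorithm, started from equal weights, almost comes to rest at a non-optimal allocation. The upper bound shows that no construction can be worse by more than a constant factor. Section 2 fixes the notation and the stopping rules, Section 3 states the results, and Section 4 contains some remarks. The two theorems are proved in the Appendix.

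## 2. Model and Stopping Criteria

### 2.1 Model and Notations

Let $A_1,\dots,A_k$ be nonnegative definite $p\times p$ matrices with positive definite sum. An allocation is a probability vector $w\in\mathbb R^k$. Write $\langle M\rangle=\operatorname{trace}(M)/p$ and
$$\Sigma(w)=\sum_{l=1}^k w_lA_l,\qquad f(w)=\langle\log\Sigma(w)\rangle=\frac1p\log|\Sigma(w)|.$$
Let $w^*$ maximize $f$. By the equivalence theorem (Kiefer and Wolfowitz, 1960; Gao et al., 2014, Theorem 1),
$$\langle A_l\Sigma^{-1}(w^*)\rangle=1\quad\text{whenever } w_l^*>0.\tag{1}$$
The algorithm, carried out in exact arithmetic, is
$$w_l^{(0)}=\frac1k,\qquad w_l^{(h+1)}=w_l^{(h)}\langle A_l\Sigma^{-1}(w^{(h)})\rangle.\tag{2}$$
Define the *loss* and the *gain* at step $h$ by
$$g_h=f(w^*)-f(w^{(h)}),\qquad \gamma_h=f(w^{(h)})-f(w^{(h-1)}).$$
The $D$-efficiency of $w^{(h)}$ is $e^{-g_h}$. Theorem 2 of Gao et al. (2014) gives
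$$\gamma_h\ge\tfrac12\|w^{(h)}-w^{(h-1)}\|_1^2,\tag{3}$$
so $g_h$ is nonincreasing. The weights, losses and gains do not change if every $A_l$ is replaced by $WA_lW^T$ with $W$ nonsingular.

We consider three classes of problems, each with a size parameter $K$.

- *Linear regression:* $A_l=x_lx_l^T$, and $K=\log(k/p)$.
- *General:* the $A_l$ have arbitrary rank, and $K=\log k$.
- *Diagonal:* the $A_l$ are diagonal, and $K=\log k$.

In the diagonal class, read the $i$-th entry of $A_l$ as the density of the $l$-th mixture component at the $i$-th observation. Then $f$ is the average log-likelihood, and (2) is the EM algorithm for the mixing proportions.

### 2.2 Stopping Criteria

Given $\zeta>0$, put $L=\log(1/\zeta)$. The algorithm stops at the first step $h$ at which the chosen criterion holds.

**[S1]** Small change in the weights: $\max_l|w_l^{(h)}-w_l^{(h-1)}|<\zeta$. This is the rule of Gao et al. (2014).

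**[S2]** Small gain: $\gamma_h<\zeta^2/2$.

**[S3]** Small extrapolated gain: $h\ge2$, $\gamma_h<\gamma_{h-1}$ and
$$\frac{\gamma_h}{1-\gamma_h/\gamma_{h-1}}<\frac{\zeta^2}2.$$
The left side is Aitken's estimate of $g_{h-1}$.

The thresholds are scaled so that [S3] implies [S2] and, by (3), [S2] implies [S1].

## 3. Efficiency at Termination

### 3.1 Upper bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. In any of the three classes, suppose that $K\ge1$ and $0<\zeta\le k^{-2}$. If [S1], [S2] or [S3] holds at step $h$, then*
$$g_h\le C\min\left\{\frac KL,\ \frac{pK^2}{L^2}\right\}.$$

A short step can conceal only those useful design points whose weights are already tiny. The second bound follows because such points have little weight in $w^*$. The first bound is harder, because in high dimension a small amount of optimal weight may carry a great deal of information. Its proof follows the concealed points backwards along the whole trajectory.

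Theorem 1 turns (3) into a bound in terms of the remaining loss. For $K\ge1$ and $g_h>0$,
$$\sqrt{2\gamma_h}\ \ge\ \max_l|w_l^{(h)}-w_l^{(h-1)}|\ \ge\ \min\left\{k^{-2},\ \exp\left(-CK\min\left\{\frac1{g_h},\sqrt{\frac p{g_h}}\right\}\right)\right\}.$$
The next theorem shows that such exponentially short steps do occur.

### 3.2 Matching lower bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $p\ge3$ and $0<\zeta\le k^{-2}$. Let $k\ge12p$ for linear regression, and $k\ge6$ for the other two classes. Then the class contains a problem and a step $h$ at which [S1], [S2] and [S3] all hold, while*
$$g_h\ge c\min\left\{\frac KL,\ \frac{pK^2}{L^2}\right\}.\tag{4}$$
*For the same problem there are $\lceil L\rceil$ consecutive steps at each of which [S1], [S2] and (4) hold.*

Since the loss is nonincreasing, (4) also holds at the first step at which each criterion is met. Thus the worst-case loss at termination has order $\min\{K/L,\,pK^2/L^2\}$ for each rule and each class. For fixed $p$ and $k$ in the stated range, the order is $1/\log^2(1/\zeta)$.

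The construction uses a group of nearly equal matrices and two special matrices, $A_F$ and $A_H$. Weight moves slowly within the group, which keeps a small two-dimensional error in the information matrix for a long time. This error makes both special weights exponentially small. The weight of $A_F$ later recovers and quickly cancels one component of the error. A parameter is chosen so that the other component vanishes too. The iteration then almost stops, although more weight on $A_H$ would improve the allocation.

The examples are stable under small perturbations. The stopping inequalities are strict, and the optimal value and any finite number of iterates depend continuously on the data. After halving $c$, the conclusion therefore holds on a relatively open set of problems. In linear regression the design points can be taken distinct and nonzero. If also $k\le p(p+1)/2$, the $A_l$ can be taken linearly independent, as in the convergence theorem of Gao et al. (2014).

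### 3.3 Choice of the tolerance

**Corollary.** *Consider linear regression with $p\ge3$, $k\ge12p$ and $\zeta\le k^{-2}$. For $\delta>0$, put $L_\delta=K\min\{1/\delta,\sqrt{p/\delta}\}$. There are absolute constants $c',C'>0$ such that the following hold.*

*(a) For any one of the three rules to guarantee a loss of at most $\delta$ on every problem, $L\ge c'L_\delta$ is necessary and $L\ge C'L_\delta$ is sufficient.*

*(b) If [S1] gives this guarantee, then on some problem it runs for more than $\frac12\exp(c'L_\delta/2)$ steps.*

By contrast, $\lceil K/\delta\rceil$ steps always suffice to reach a loss of at most $\delta$ (see Lemma 1).

**Proof.** Part (a) restates the two theorems. For (b), put $a=11N\zeta\le2\sqrt\zeta\le1$, where $N<2p$ is the least power of two with $N\ge p$. Represent each of $I$ and $(1+a)I$ by $N$ design points, as in the proof of Theorem 2, and let the remaining points be zero.

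The first step changes the weight of a zero point by $1/k>\zeta$. After $h\ge1$ steps, the total weight $\theta$ of the second group has odds $(1+a)^h$. While $h\le1/a$, the next step changes each weight in that group by
$$\frac{a\theta(1-\theta)}{N(1+a\theta)}\ge\frac a{11N}=\zeta.$$
So [S1] fails at every step $h\le\frac12\zeta^{-1/2}$. ∎

## 4. Concluding Remarks

We have found the exact order of the worst-case loss when the multiplicative algorithm is stopped for lack of progress. Monitoring the gain, extrapolating it, or requiring a short step for $\lceil L\rceil$ steps in a row leaves this order unchanged. The rule based on the equivalence theorem behaves differently. The condition $\max_l\langle A_l\Sigma^{-1}(w^{(h)})\rangle\le1+\delta$ implies $g_h\le\delta$ by concavity, and it uses only quantities already computed in (2).

The examples depend on $\zeta$, and the constant $c$ obtained below is very small. They therefore do not conflict with local linear rates for a fixed problem, or with good performance in simulations. We have not treated the lower bound for $p=2$, or the algorithm for the $A$-criterion.

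## Appendix: Proofs of Theorem 1 and Theorem 2

### A.1 The upper bound

The first lemma is the known telescoping argument behind the $1/h$ rate; see Csiszár and Tusnády (1984), Cohen et al. (2019), Zhao (2022) and Chu and Li (2026). We include the short proof.

**Lemma 1.** *For $h\ge1$ we have $kw_l^{(h)}\le e^K$ for all $l$, and*
$$\sum_{t<h}g_t\le\sum_{l:\,w_l^*>0}w_l^*\log(kw_l^{(h)})\le K.$$

**Proof.** Always $w_l^{(h)}\le1$. In linear regression $w_lx_l^T\Sigma^{-1}(w)x_l\le1$, so $w_l^{(h)}\le1/p$.

Normalize so that $\Sigma(w^*)=I$. By (1) and Jensen's inequality in an eigenbasis of $\Sigma=\Sigma(w^{(t)})$,
$$\log\langle A_l\Sigma^{-1}\rangle\ge-\langle A_l\log\Sigma\rangle\quad\text{if }w_l^*>0.$$
The $w^*$-average of the right side is $g_t$. Sum over $t<h$ and use (2). ∎

For $G\succ0$, let $G\vee I$ be obtained from $G$ by raising all eigenvalues below $1$ to $1$. Put $\Phi(G)=\langle\log(G\vee I)\rangle$. This function is nondecreasing in the Loewner order.

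**Lemma 2.** *(a) For $M_1,\dots,M_m\succ0$ there is $G\succ0$ such that, for all $A\succeq0$ and $\theta>0$,*
$$\langle AG^{-1}\rangle^m\le\prod_{i=1}^m\langle AM_i^{-1}\rangle,\qquad \Phi(\theta G)\le\frac1m\sum_{i=1}^m\Phi(\theta M_i).$$

*(b) For $E\succeq0$ and $G\succ0$, we have $\langle\log(I+E)\rangle\le\Phi(G)+\langle EG^{-1}\rangle$.*

**Proof.** (a) We use the inductive geometric mean (Sagae and Tanabe, 1994). Any two positive definite matrices are joined by a curve $M(u)=We^{uD}W^T$, $0\le u\le1$, with $D$ diagonal. For $A\ne0$, the function $\langle AM(u)^{-1}\rangle$ is a nonnegative combination of exponentials, so it is log-convex.

By the Cauchy–Binet formula, the same is true of $|\theta O^TM(u)O|$ for each $p\times i$ matrix $O$ with orthonormal columns. The maximum of the logarithms of these determinants, over $O$ and $0\le i\le p$, is $p\,\Phi(\theta M(u))$. Hence $\Phi(\theta M(u))$ is convex in $u$.

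Put $G_1=M_1$, and let $G_i$ be the point $u=1/i$ on the curve from $G_{i-1}$ to $M_i$. By induction, $G=G_m$ satisfies both inequalities.

(b) With $G'=G\vee I$,
$$\langle\log(I+E)\rangle\le\langle\log(G'+E)\rangle\le\langle\log G'\rangle+\langle E(G')^{-1}\rangle\le\Phi(G)+\langle EG^{-1}\rangle.\qquad∎$$

**Lemma 3.** *Let $\omega>0$, and let $H$ be a set of indices such that $\langle A_l\rangle\le1+\omega$ for $l\notin H$. For an allocation $v$ with $\Sigma(v)\succ0$, put*
$$E=\sum_{l\in H}v_lA_l,\quad \mu=\sum_{l\in H}v_l,\quad Q=\langle\log(I+E)\rangle,\quad \Delta=2Q+\omega-f(v).$$
*Then $\mu\le\Delta$, and $\Phi(\theta\Sigma(v))\le Q+\theta\Delta$ for $0<\theta\le1/4$.*

**Proof.** Let $M=(I+E)^{-1/2}\Sigma(v)(I+E)^{-1/2}$. Then $\langle\log M\rangle=f(v)-Q$, and
$$\langle M\rangle\le\langle\Sigma(v)-E\rangle+\langle E(I+E)^{-1}\rangle\le1+\omega-\mu+Q.$$
Therefore
$$0\le\langle M-I-\log M\rangle\le\Delta-\mu,$$
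which gives the first claim.

For $y>0$ we have $\max\{0,\log(\theta y)\}\le\theta(y-1-\log y)$. Indeed, the left side vanishes for $y\le4$ and is always at most $\theta y/e$, while $y-1-\log y\ge y/e$ for $y\ge4$. Thus $\Phi(\theta M)\le\theta\Delta$.

Finally, the matrix $(I+E)^{1/2}(\theta M\vee I)(I+E)^{1/2}$ dominates both $I$ and $\theta\Sigma(v)$. Hence $\Phi(\theta\Sigma(v))\le Q+\Phi(\theta M)$. ∎

**Proof of Theorem 1.** It suffices to treat [S1] and to bound $g:=g_{h-1}\ge g_h$. Lemma 1 gives $g\le K/h$. Since $K\ge1$, we may assume that $L$ exceeds any prescribed absolute constant.

Normalize so that $\Sigma(w^{(h-1)})=I$. Then $f(w^*)=g$ and $f(w^{(t)})\ge-g_t$. Put
$$\omega=e^{-L/5},\qquad H=\{l:\langle A_l\rangle>1+\omega\}.$$
For $l\in H$, criterion [S1] gives $w_l^{(h-1)}<\zeta/\omega$, and so $w_l^{(h)}<2\zeta/\omega$. As $k\le\zeta^{-1/2}$,
$$kw_l^{(h)}\le2\zeta^{3/10}\le\omega\qquad(l\in H).\tag{5}$$
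We attach a star to the quantities of Lemma 3 when $v=w^*$, and a subscript $t$ when $v=w^{(t)}$. That lemma gives
$$g+\mu^*\le2Q^*+\omega,\qquad \mu_t\le\Delta_t\le2Q_t+\omega+g_t.\tag{6}$$

*Step 1: the bound $g=O(K/L)$.* Put $\Gamma=L/20$. If $h>\Gamma/32$, the bound follows from $g\le K/h$. Suppose that $h\le\Gamma/32$.

For $0\le t<h$, let $m=h-t$ and $\theta_t=m/\Gamma\le1/4$. Note that
$$\omega^{1/(2m)}=e^{-2/\theta_t}\le\theta_t^2.$$
Let $G_t$ be the matrix given by Lemma 2(a) for $\Sigma(w^{(t)}),\dots,\Sigma(w^{(h-1)})$, and let $a_t$ be the average of $Q_t,\dots,Q_{h-1}$. By Lemmas 2(a) and 3 and by (6),
$$\Phi(\theta_tG_t)\le a_t+\theta_t\Big(2a_t+\omega+\frac1m\sum_{i=t}^{h-1}g_i\Big).\tag{7}$$
By (2) and Lemma 2(a),
$$w_l^{(h)}\ge w_l^{(t)}\langle A_lG_t^{-1}\rangle^m.\tag{8}$$
Hölder's inequality, (5) and (8) now give
$$\langle E_tG_t^{-1}\rangle\le\mu_t^{1-1/m}\omega^{1/m}\le\theta_t^2(\mu_t+\sqrt\omega).$$
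Apply Lemma 2(b) to $E_t$ and $\theta_tG_t$. Using (6), (7) and the monotonicity of the loss, we get
$$Q_t-a_t\le\theta_t(2a_t+2Q_t+2g_t+3\sqrt\omega).$$
Since $\theta_t\le1/4$, this implies $Q_t-a_t\le2\theta_t(4a_t+2g_t+3\sqrt\omega)$. For $m\ge2$ we have $Q_t-a_t=(m-1)(a_t-a_{t+1})$, and therefore
$$a_t-a_{t+1}\le\frac4\Gamma(4a_t+2g_t+3\sqrt\omega).$$
Also $a_{h-1}\le\langle E_{h-1}\rangle=\sum_{l\in H}w_l^{(h)}\le\omega$. Put $a=\max_ta_t$. Summing the last display, and using Lemma 1 and $h\le\Gamma/32$, we obtain
$$a\le\frac a2+\frac{8K}\Gamma+2\sqrt\omega.$$
Thus $a=O(K/L)$.

By (5) and (8) with $t=0$, we have $\langle A_lG_0^{-1}\rangle\le\omega^{1/h}\le\theta_0^2$ for $l\in H$. Lemma 2(b), (7) and Lemma 1 give
$$Q^*\le a+\theta_0(2a+\omega+K/h)+\theta_0\mu^*.$$
Here $\theta_0K/h=K/\Gamma$, and $\mu^*\le2Q^*+\omega$ by (6). Hence $Q^*\le3a+2K/\Gamma+\omega$, and (6) yields $g=O(K/L)$.

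*Step 2: the bound $g=O(pK^2/L^2)$.* If $L<10pK$, this follows from Step 1, so suppose that $L\ge10pK$. Lemma 1 and (5) give $0\le K+\mu^*\log\omega$. Thus $\mu^*\le5K/L\le1/(2p)$.

By (1), the matrix $M=\Sigma(w^*)^{-1/2}E^*\Sigma(w^*)^{-1/2}$ has $\langle M\rangle=\mu^*$, so $\|M\|\le p\mu^*\le1/2$. Since $\log(1-y)\ge-y-y^2$ on $[0,1/2]$,
$$g-\mu^*-p(\mu^*)^2\le\langle\log(\Sigma(w^*)-E^*)\rangle\le\langle\Sigma(w^*)-E^*\rangle-1\le\omega-\mu^*.$$
Therefore $g\le25pK^2/L^2+\omega=O(pK^2/L^2)$. ∎

### A.2 The lower bound

The local notation of A.1 is no longer in force. We first construct a gradient flow in a half-plane that leaves the boundary and later returns to it. We then show that the algorithm follows this flow.

Write $\mathbf e=(1,0)^T$ and $\mathbf 1=(1,1)^T$. For a large constant $B$, put $\lambda=B^{-2}$ and
$$\varphi(u)=\log\frac{e^{2u}+e^{-u}}2,\qquad\chi(u)=\log\frac{1+e^{Bu}}2.$$
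For $|s|\le\lambda$ and $Z=(X,Y)^T$, define
$$\Psi_s(Z)=-\lambda X+\varphi(Y+sX)+\chi(X+Y)=\log\Big(\frac14\sum_{b\in\mathcal B_s}e^{b\cdot Z}\Big),$$
where
$$\mathcal B_s=\{-\lambda\mathbf e+\alpha(s,1)^T+\beta\mathbf 1:\ \alpha\in\{2,-1\},\ \beta\in\{0,B\}\}.$$
The function $\Psi_s$ is convex, with bounded gradient and Hessian.

**Lemma 4.** *There are absolute constants $B$, $T\ge3$ and $\rho>0$ with the following property. For each $|s|\le\lambda$ there are a Lipschitz curve $Z(\tau)$, $0\le\tau\le T$, and a bounded function $\nu\ge0$ such that*
$$Z(0)=0,\qquad \dot Z=-\nabla\Psi_s(Z)-\nu\mathbf e\ \text{ a.e.},\qquad X\le0,\qquad\nu X=0.$$
*Moreover:*

*(i) $X+Y\le-12\rho\tau$ on $[0,T]$;*

*(ii) $\nu=-\partial_X\Psi_s(Z)\ge\lambda/2$ on $[T-2,T]$;*

*(iii) for $s=\pm\lambda$, the number $\partial_Y\Psi_s(Z(T))$ is nonzero and has the sign of $s$.*

**Proof.** Take $B$ large. First follow the unconstrained flow
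$$\dot X=\lambda-s\varphi'(u)-\chi',\qquad\dot Y=-\varphi'(u)-\chi',$$
where $u=Y+sX$ and $\chi'=\chi'(X+Y)$. Here $|\varphi'|\le2$ and $0<\chi'<B$.

For $\tau\le B^{-2}$ we have $B|X+Y|\le3$, so $\chi'\ge B/22$ and $\dot X\le-B/23$. At all times $\dot X\le3\lambda$. Hence the first time $\tau_1\le\infty$ at which $X$ returns to zero is at least $B/69$.

Up to time $\tau_1$ we have $X+Y\le u$, and so $\chi'\le Be^{Bu}$. With $v=(1+s^2)\varphi'(u)-s\lambda$,
$$\dot u=-v-(1+s)\chi',\qquad \dot v=-(1+s^2)\varphi''(u)\,[v+(1+s)\chi'].$$
Now $\varphi'(u)=(2e^{3u}-1)/(e^{3u}+1)$ exceeds $0.27$ for $u\ge-1/10$, and is below $-0.8$ at $u=-1$. The first equation therefore gives
$$-1\le u\le-\min\{\tau/4,\,1/10\}.$$
In particular $\chi'\le Be^{-B/10}$ for $\tau\ge0.4$. Since $\varphi''\ge0.4$ on $[-1,0]$, the second equation gives
$$|v|\le3e^{-0.4(\tau-0.4)}+2Be^{-B/10}\qquad(0.4\le\tau\le\tau_1).$$
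Thus, for $B/70\le\tau\le\tau_1$,
$$\partial_Y\Psi_s(Z)=\frac{s\lambda}{1+s^2}+O(e^{-B/200}),\qquad\dot X\ge\frac\lambda2.\tag{9}$$
As $X(B/70)\ge-B^2/35$, it follows that $\tau_1<B^4$.

After $\tau_1$, set $X=0$ and $\dot Y=-\varphi'(Y)-\chi'(Y)$. This is the gradient flow of a smooth convex function of one variable. Hence $\partial_Y\Psi_s=\varphi'(Y)+\chi'(Y)$ keeps its sign and does not grow in absolute value. With (9), this proves (iii) and shows that $|\varphi'(Y)+\chi'(Y)|\le2\lambda^2$.

It follows that $Y<-1/10$, $\chi'(Y)\le Be^{-B/10}$ and $|\varphi'(Y)|\le3\lambda^2$. So after $\tau_1$ we may define
$$\nu=-\partial_X\Psi_s=\lambda-s\varphi'(Y)-\chi'(Y)\ge\lambda/2.$$
Before $\tau_1$ put $\nu=0$. With $T=B^4+2$ and $\rho=1/(120T)$, properties (i) and (ii) hold. ∎

From now on $B,\lambda,T,\rho$ are fixed.

**The matrices.** Choose integers $1\le d\le p/3$ and $j\ge1$, and a small $\eta>0$. Put
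$$q=\frac dp,\qquad\Lambda=\frac j{q\eta},\qquad\epsilon=\frac\eta\Lambda,\qquad n=\lfloor T/\epsilon\rfloor.$$
All estimates below hold for $\eta$ below an absolute constant, uniformly in $p,d,j,s$. The letter $C$ denotes absolute constants. Note that $1/q$ and $1/\eta$ are at most $\Lambda$, and that $n\le T\Lambda^2$.

Let $J_1$ and $J_2$ be the diagonal projections onto the first $d$ and the next $d$ coordinates. Put
$$U=\frac{J_1-qI}{\sqrt{1-q}},\qquad V=\frac{(1-q)J_2-q(I-J_1)}{\sqrt{(1-q)(1-2q)}},$$
and $D(a)=a_1U+a_2V$ for $a\in\mathbb R^2$. Direct calculation gives
$$\langle D(a)\rangle=0,\qquad\langle D(a)D(b)\rangle=q\,a\cdot b,\qquad\|U\|,\|V\|\le1,\qquad\langle|U|\rangle,\langle|V|\rangle\le2q,$$
where $|U|$ and $|V|$ denote entrywise absolute values. Also $U\succeq-1.3qI$ and $V\succeq-2.2qI$.

The problem consists of $4^j+2$ diagonal matrices $A_l=c_l(I+D(a_l))$, defined as follows.

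- There is one *ordinary* index $l$ for each $j$-tuple of elements of $\mathcal B_s$. If $b_l$ is the mean of the tuple, then $a_l=\eta b_l$ and $c_l=1$.
- The index $F$ has $a_F=\mathbf e/(6q)$ and $c_F=1$.
- The index $H$ has $a_H=\mathbf 1/(6q)$ and $c_H=e^{\rho\eta}$.

For every index, $I+D(a_l)\succeq I/3$ and $q|a_l|\le1$.

**The iteration.** For an allocation $w$, put
$$\pi_l=\frac{c_lw_l}{\sum_ic_iw_i},\qquad m=\sum_l\pi_la_l,\qquad M=I+D(m),\qquad\psi=-\frac1q\begin{pmatrix}\langle UM^{-1}\rangle\\ \langle VM^{-1}\rangle\end{pmatrix}.$$
Then
$$f(w)=\log\big(1+(c_H-1)w_H\big)+\langle\log M\rangle,\tag{10}$$
and one step of (2) takes $w$ to
$$w_l^+=\pi_lr_l,\qquad r_l=\langle(I+D(a_l))M^{-1}\rangle=1-q(a_l-m)\cdot\psi.\tag{11}$$
Since $M\succeq I/3$ and $\langle M\rangle=1$, we have $1+qm\cdot\psi=\langle M^{-1}\rangle\in[1,3]$ and $r_l\in[1/3,3]$. Also $\psi$ is bounded. The identity $M^{-1}=I-D(m)+D(m)^2M^{-1}$ gives $\psi=m+O(|m|^2)$. Therefore
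$$|\psi-m|+|\psi|^2+|m\cdot\psi|=O(R),\qquad R:=\min\{|m|,|m|^2\}.\tag{12}$$

A subscript $t$ will refer to $w^{(t)}$; we omit it from $\pi$. Let $\pi_O$ be the total $\pi$-weight of the ordinary indices, and let $\bar b_t$ be the $\pi$-weighted mean of their $b_l$. Then
$$\frac{m_t}\eta=\pi_O\bar b_t+\xi_t\mathbf e+\tilde\xi_t\mathbf 1,\qquad\xi_t=\frac{\pi_F}{6q\eta},\quad\tilde\xi_t=\frac{\pi_H}{6q\eta}.\tag{13}$$
Finally, put $Z_t=(X_t,Y_t)^T=-\Lambda^{-1}\sum_{i<t}\psi_i$.

**Lemma 5.** *The following hold for $t,t'\le n$.*

*(a) $\sum_{i\le n}R_i=O(\eta\Lambda)$ and $|Z_t-Z_{t'}|=O(\sqrt{\epsilon|t-t'|})$.*

*(b) For each fixed $\tau_0>0$, we have $m_t=O(\eta)$ and $\pi_F+\pi_H=O(q\eta)$ when $\epsilon t\ge\tau_0$. Here the constants and the bound on $\eta$ depend on $\tau_0$.*

*(c) $\bar b_t=\nabla\Psi_s(Z_t)+O(\sqrt\eta)$, and*
$$\frac1\Lambda\log\frac{\pi_F}{\pi_O}=\frac{X_t}6+O(\eta),\qquad\frac1\Lambda\log\frac{\pi_H}{\pi_O}=\frac{X_t+Y_t}6+\rho\epsilon t+O(\eta).$$

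**Proof.** The first coordinate of (13) gives $\pi_F+\pi_H\le Cq(|m_t|+\eta)$. Since $w_H\le\pi_H$, the first term of (10) is at most $Cq\eta(|m_t|+\eta)$. The inequality $y-\log(1+y)\ge y^2/(2+2|y|)$ gives $\langle\log M_t\rangle\le-qR_t/6$. Putting all the weight on one ordinary index shows that $f(w^*)\ge-Cq\eta^2$.

For small $\eta$, the term $Cq\eta|m_t|$ is at most $qR_t/12+O(q\eta^2)$. Hence
$$R_t\le C(g_t/q+\eta^2).$$
By Lemma 1, $\sum_tg_t\le\log(4^j+2)\le2j$, and so $g_t\le2j/(t+1)$. As $j/q=\eta\Lambda=\eta^2/\epsilon$, this proves (b) and the first part of (a). The second part of (a) follows from (12) and the Cauchy–Schwarz inequality. In particular $Z_t=O(1)$.

By (11) and (12),
$$\log r_l=\log(1+qm\cdot\psi)-qa_l\cdot\psi+O(q|a_l|R).$$
Sum this over the first $t$ steps and use (a). Up to a factor common to all indices, $\pi_l$ equals
$$c_l^{t+1}\exp\{q\Lambda\,a_l\cdot Z_t+O(q|a_l|\eta\Lambda)\}.$$
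For an ordinary index this is $\exp\{j\,b_l\cdot Z_t+O(\eta j)\}$. The sum over the ordinary indices is
$$4^j\exp\{j\Psi_s(Z_t)+O(\eta j)\}=e^{O(j)}=e^{O(\eta\Lambda)}.$$
This gives the two displayed formulas in (c).

The same expression and Jensen's inequality give, for every $y\in\mathbb R^2$,
$$\bar b_t\cdot y\le\frac1j\log\sum_{l\text{ ordinary}}\frac{\pi_l}{\pi_O}e^{j\,b_l\cdot y}\le\Psi_s(Z_t+y)-\Psi_s(Z_t)+C\eta.$$
Let $y$ range over $|y|=\sqrt\eta$ and use the bound on the Hessian of $\Psi_s$. This gives the estimate for $\bar b_t$. ∎

In the next lemma, exponentially small weights become inequality constraints in the limit. A similar passage to the limit is used for diagonal linear networks by Berthier (2023) and Pesme and Flammarion (2023), where the small weights are supplied by the initial condition. The comparison of two solutions is the standard one for monotone operators (Brézis, 1973).

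Put $t_0=\lceil(T-2)/\epsilon\rceil$ and $t_1=\lfloor(T-1)/\epsilon\rfloor$.

**Lemma 6.** *If $\eta$ is below an absolute constant, then for all $p,d,j,s$:*

*(a) for $t_0\le t\le n$, we have $\pi_H\le e^{-\rho\Lambda/2}$ and $\pi_O\,\bar b_t\cdot\mathbf e\le-2\lambda/5$;*

*(b) $\xi_t\ge\lambda/4$ for some $t\in[t_0,t_1]$;*

*(c) for $s=\pm\lambda$, the second coordinate $m_{n,2}$ of $m_n$ is nonzero and has the sign of $s$.*

**Proof.** Otherwise one assertion fails along a sequence of parameter choices with $\eta\to0$. Then $\Lambda\to\infty$ and $\epsilon\to0$. Pass to a subsequence on which $s$ converges. Write $\Psi$, $Z$ and $\nu$ for the objects of Lemma 4 at the limiting value of $s$.

By Lemma 5(a) and the Arzelà–Ascoli theorem, we may also assume that $Z_{\lfloor\tau/\epsilon\rfloor}$ converges uniformly on $[0,T]$ to a continuous curve $\bar Z=(\bar X,\bar Y)^T$. By (12), (13) and Lemma 5(a),
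$$Z_t=-\epsilon\sum_{i<t}\pi_O\bar b_i-\Big(\epsilon\sum_{i<t}\xi_i\Big)\mathbf e-\Big(\epsilon\sum_{i<t}\tilde\xi_i\Big)\mathbf 1+O(\eta).$$
The summands of the first sum are bounded. By Lemma 5(b,c), that term converges uniformly to $-\int_0^\tau\nabla\Psi(\bar Z)$. Since $\mathbf e$ and $\mathbf 1$ are linearly independent, the two bracketed sums converge uniformly to continuous nondecreasing functions $\alpha$ and $\beta$, with
$$\bar Z(\tau)=-\int_0^\tau\nabla\Psi(\bar Z)-\alpha(\tau)\mathbf e-\beta(\tau)\mathbf 1.$$

Lemma 5(b,c) also gives $\bar X\le0$. Moreover $\xi_t\le\Lambda\pi_F/\pi_O$. By Lemma 5(c), this tends to zero uniformly on any compact interval where $\bar X<0$. Thus $d\alpha$ is carried by $\{\bar X=0\}$. In the same way, $d\beta$ is carried by $\{\bar X+\bar Y\ge-6\rho\tau\}$.

Both curves are continuous and of bounded variation, so
$$\begin{aligned}\tfrac12\,d|\bar Z-Z|^2={}&-(\bar Z-Z)\cdot(\nabla\Psi(\bar Z)-\nabla\Psi(Z))\,d\tau-(\bar X-X)\,d\alpha\\&-(\bar X+\bar Y-X-Y)\,d\beta+(\bar X-X)\,\nu\,d\tau.\end{aligned}$$
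The four terms are nonpositive. The reasons are, in order, convexity, $X\le0$, Lemma 4(i), and $\bar X\le0$ together with $\nu X=0$. Hence $\bar Z=Z$, $\beta=0$ and $\alpha(\tau)=\int_0^\tau\nu$.

Far enough along the subsequence, (a) now follows from Lemma 5(c) and Lemma 4(i,ii). Assertion (b) follows from $\alpha(T-1)-\alpha(T-2)\ge\lambda/2$. Finally $m_{n,2}/\eta\to\partial_Y\Psi(Z(T))$ by (13) and (a), so (c) follows from Lemma 4(iii). This is a contradiction. ∎

**Lemma 7.** *There are absolute constants $\eta_0,c_1>0$ with the following property. For $\eta\le\eta_0$ and all $p,d,j$, there is $s\in[-\lambda,\lambda]$ such that, for every $\zeta\ge e^{-c_1\Lambda}$:*

*(a) [S2] holds for $n<h\le n+\lceil c_1\Lambda\rceil$;*

*(b) $g_h\ge\rho^2q\eta^2/4$ for $h\le n+\lceil c_1\Lambda\rceil$;*

*(c) [S3] holds for some $h\le n+1$.*

**Proof.** Let $\mathcal E$ denote any quantity of norm at most $e^{-c\Lambda}$, for some absolute $c>0$ and all small $\eta$. Multiplication by a fixed power of $1/q$, $1/\eta$ or $n$ preserves this property. By Lemma 6(a), $\pi_H=\mathcal E$ and $\|\pi-w\|_1=\mathcal E$ for $t_0\le t\le n$. In this range $m_t=O(\eta)$ and $\xi_t=O(1)$ by Lemma 5(b).

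*Choice of $s$.* The integer $n$ does not depend on $s$, and $m_{n,2}$ is continuous in $s$. By Lemma 6(c), we can choose $s$ so that $m_{n,2}=0$.

*The weight of $F$ stays large.* For $t_0\le t<n$, (11) and (12) give
$$\xi_{t+1}/\xi_t=1-m_{t,1}/6+O(\eta^2).$$
This ratio is always $1+O(\eta)$. If $\xi_t\le\lambda/4$, then $m_{t,1}\le-\lambda\eta/8$ by (13) and Lemma 6(a), so the ratio exceeds $1$. With Lemma 6(b), it follows that $\xi_t\ge\lambda/5$ for $t_1\le t\le n$.

*The error becomes exponentially small.* For $t_1\le t<n$, (11) gives
$$m_{t+1}=m_t-q\Big(\sum_l\pi_la_la_l^T-m_tm_t^T\Big)\psi_t+\mathcal E.$$
The matrix multiplying $\psi_t$, including the factor $q$, is $(\eta\xi_t/6)\,\mathbf e\mathbf e^T+O(\eta^2)$. Also $\psi_t=m_t+O(\eta|m_t|)$. Hence
$$m_{t+1}=m_t-\frac{\eta\xi_t}6\,m_{t,1}\mathbf e+O(\eta^2|m_t|)+\mathcal E.$$
Since $\lambda\eta/30\le\eta\xi_t/6\le1$, for small $\eta$ this implies
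$$|m_{t+1,1}|-|m_{t+1,2}|\le\Big(1-\frac{\lambda\eta}{60}\Big)\big(|m_{t,1}|-|m_{t,2}|\big)+\mathcal E.$$
Iterate over the $n-t_1\ge\Lambda/\eta-1$ steps, and use $m_{n,2}=0$. We obtain $m_n=\mathcal E$. Thus $\Sigma(w^{(n)})=I+\mathcal E$ in operator norm, and $f(w^{(n)})=\mathcal E$.

*Proof of (a).* By (11), $w_H$ grows by a factor of at most $4$ per step. So $w_H^{(t)}=\mathcal E$ for $n\le t\le n':=n+\lceil\rho\Lambda/8\rceil$. Since $\langle\log M\rangle\le0$ always, (10) and monotonicity give $f(w^{(t)})=\mathcal E$ in this range. Therefore $\gamma_h=\mathcal E$ for $n<h\le n'$. This gives (a) for small $c_1$.

*Proof of (b).* Let $v$ be the mixture of $w^{(n)}$ and the point mass at $H$, with weight $\theta=3\rho q\eta$ on the latter. Then
$$\Sigma(v)=\big(1+\theta(c_H-1)\big)\big(I+D(y)\big)+\mathcal E\quad\text{with }|y|\le\rho\eta.$$
Using $\langle\log(I+D(y))\rangle\ge-q|y|^2$, we get
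$$f(w^*)\ge f(v)\ge\tfrac12\theta\rho\eta-q\rho^2\eta^2+\mathcal E=\tfrac12\rho^2q\eta^2+\mathcal E.$$
Since $f(w^{(n')})=\mathcal E$, we have $g_h\ge g_{n'}\ge\rho^2q\eta^2/4$ for $h\le n'$.

*Proof of (c).* Fix an absolute $c_0>0$ with $\gamma_{n+1}\le e^{-2c_0\Lambda}$. In the first $n$ steps, $w_H$ falls from $1/(4^j+2)\ge e^{-\eta\Lambda}$ to $\mathcal E$. By (3), some $t\le n$ has
$$\gamma_t\ge\frac{e^{-2\eta\Lambda}}{8n^2}>e^{-c_0\Lambda}.$$
Let $t_2$ be the last index $t\le n$ with $\gamma_t>e^{-c_0\Lambda}$. Some $h\in(t_2,n+1]$ satisfies $\gamma_h\le(1-\frac1{2n})\gamma_{h-1}$, since otherwise $\gamma_{n+1}\ge\gamma_{t_2}/2$. For the first such $h$ we have $\gamma_{h-1}>0$ and
$$\frac{\gamma_h}{1-\gamma_h/\gamma_{h-1}}\le2ne^{-c_0\Lambda}=\mathcal E.$$
This gives (c) for small $c_1$. ∎

**Proof of Theorem 2.** For linear regression, let $N<2p$ be the least power of two with $N\ge p$. For the other two classes, let $N=1$. Let $j$ be the largest integer with $N(4^j+2)\le k$. The assumptions give $j\ge1$, $j\le K\le4j$ and $j\le L$.

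Put $\eta_1=\min\{\eta_0/6,\,c_1\}$ and
$$d=\max\Big\{1,\Big\lfloor\frac{pj}{3L}\Big\rfloor\Big\},\qquad q=\frac dp,\qquad\eta=\frac{\eta_1j}{qL}.$$
Then $d\le p/3$ and $j/(6L)\le q\le\max\{1/p,\,j/L\}$. Hence $\eta\le\eta_0$ and $c_1\Lambda=c_1L/\eta_1\ge L$. Lemma 7 supplies a diagonal problem with the required stopping behaviour and with loss at least
$$\frac{\rho^2q\eta^2}4=\frac{\rho^2\eta_1^2j^2}{4qL^2}\ge\frac{\rho^2\eta_1^2}{64}\min\Big\{\frac KL,\ \frac{pK^2}{L^2}\Big\}.$$

To obtain a linear regression problem, take $p$ columns of a Hadamard matrix of order $N$. Their rows $\sigma_1,\dots,\sigma_N\in\{\pm1\}^p$ satisfy $N^{-1}\sum_i\sigma_i\sigma_i^T=I$. Replace $A_l$ by the $N$ design points $x_{l,i}=A_l^{1/2}\sigma_i$. For every diagonal $\Sigma\succ0$,
$$\frac1N\sum_ix_{l,i}x_{l,i}^T=A_l,\qquad\langle x_{l,i}x_{l,i}^T\Sigma^{-1}\rangle=\langle A_l\Sigma^{-1}\rangle.$$
By induction, (2) gives weight $w_l^{(h)}/N$ to $x_{l,i}$. The gains are therefore unchanged. The optimal value cannot decrease, so neither can the losses.

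Finally, add zero matrices or zero design points until there are exactly $k$. Their weights vanish after one step. The update (2) is invariant under a common rescaling of the remaining weights, so all iterates from step $1$ onward are as before. The only gain affected is $\gamma_1$, which can only increase, and this preserves [S3]. ∎
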